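# How much the choice of norm can save in parameter truncation

Claude

*Autonomous unpublished manuscript*

### Summary

Parameter truncation estimates an integrated likelihood from exact draws of the posterior restricted to concentric balls. With TPA the number of draws grows like the square of the dimension $d$, and the norm defining the balls is left to the user. This work determines how much can be saved by changing the norm and the estimator.

The prior is uniform on a cube, and the log likelihood is $\Lambda$-Lipschitz, with $\Lambda$ between a fixed power of $d/(\epsilon\delta)$ and $e^d$. The balls are centered at the middle of the cube, where the marginal posterior densities are assumed not to be too small. Draws are counted in units of $(\ln\Lambda)^2\epsilon^{-2}\ln\delta^{-1}$.

With any $L_p$ norm, every $(\epsilon,\delta)$ approximation needs order $d^2$ draws in the worst case, even when polynomially many likelihood evaluations are free. If the balls may have axis ratio up to $\Lambda^{k-1/2}$, the optimal order is $d^{2^k/(2^k-1)}$, that is, $d^2,d^{4/3},d^{8/7},\ldots$ Over all norms the optimal order is $d$. The upper and lower bounds match up to constants depending only on $k$.

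Keywords and Phrases: Integrated likelihood; Lower bounds; Product estimator; Varentropy.

## 1. INTRODUCTION

Let $L$ be a likelihood on a parameter space $\Omega\subset\mathbb R^d$, and let $\mu(A)=\int_A L\,d\mu_{\rm prior}$. To find the integrated likelihood $Z=\mu(\Omega)$, Huber and Schott (2011) proposed *parameter truncation*. Fix a center $c$ and a norm, and put

$$A(M)=\Omega\cap\{\theta:\|\theta-c\|\le M\}.\tag{1}$$

For tiny $M$, one evaluation of $L$ gives $\mu(A(M))$ accurately. Their algorithm TPA then estimates $p=\mu(A(M))/Z$ from $O((\ln p)^2\epsilon^{-2}\ln\delta^{-1})$ draws of the posterior restricted to sets of the form (1). Since $\ln p^{-1}$ is usually proportional to $d$, the cost is quadratic in the dimension.

There seems to be room for improvement. TPA keeps only the norm of each draw, it evaluates the likelihood only at the center, and its norm is chosen for convenience.

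For the usual norms, neither the rest of each draw nor further evaluations turn out to help in the worst case. A very elongated norm does help. Once some coordinates have been squeezed so tightly that the likelihood is flat in them, they can be integrated out, and this softens the truncation of the next coordinates. Each repetition of this step lowers the exponent of $d$. The main result is that, under the assumptions of Section 2, no other norm or estimator does better.

Section 2 states the theorem. Section 3 constructs the good norms, and Section 4 constructs the hard likelihoods. Section 5 fits those likelihoods to an arbitrary norm and completes the proof. The last two sections discuss earlier work and the scope of the bounds.

## 2. THE COST OF A NORM

Write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The setting has four ingredients.

(a) The prior is uniform on $\Omega=[-1,1]^d$, and $|\ln L(x)-\ln L(y)|\le\Lambda|x-y|$. Put $\ell=\ln\Lambda$.

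(b) The accuracy parameters are $\epsilon,\delta\in(0,1/10]$, and there is a budget of $P\ge(d/(\epsilon\delta))^6$ likelihood evaluations. For a sufficiently large absolute constant $C$,
$$C\ln P\le\ell\le d.$$
In particular, $d$ is large.

(c) Let $\pi_j$ be the posterior density of the first $j$ coordinates, and let $\tau=1/(\Lambda P^3)$. The center $c$ is *typical*, meaning that $|c|_\infty\le1-\tau$ and $\pi_j(c_1,\ldots,c_j)\ge\Lambda^{-j}$ for every $j$.

(d) The norm is fixed before the likelihood is seen. Its *eccentricity* is $\max_{|x|=1}\|x\|/\min_{|x|=1}\|x\|$.

Condition (c) is mild.

**Lemma 1** *Under (a) and (b), a draw from the posterior is typical with probability at least $1-1/P$.*

*Proof.* The event $\pi_j<\Lambda^{-j}$ has posterior probability at most $(2/\Lambda)^j$. Marginal densities inherit the Lipschitz condition in (a), so the density of each coordinate is at most $e\Lambda$. Hence $|c|_\infty>1-\tau$ has probability at most $2ed/P^3$. These bounds sum to less than $1/P$. □

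A *draw* from $A(M)$ is an independent exact sample from the posterior conditioned on $A(M)$. An algorithm may be randomized, sees every coordinate of every draw, and chooses its radii and evaluation points adaptively. It is an *$(\epsilon,\delta)$ approximation* if its output is within a factor $1+\epsilon$ of $Z$ with probability at least $1-\delta$.

Take $c=0$. The *cost* of a norm is the least $N$ such that some algorithm, limited to $N$ draws and $P$ evaluations, is an $(\epsilon,\delta)$ approximation for every likelihood satisfying (a) and (c). Put

$$N_0=\ell^2\epsilon^{-2}\ln\delta^{-1},\qquad \alpha_k=\frac{2^k}{2^k-1}.$$

**Theorem 1** *In the setting (a) through (d), with $c=0$:*

*(i) The least cost of any norm is $\Theta(dN_0)$.*

*(ii) Let $k\ge1$ be an integer, let $\gamma\in(0,1/2]$, and suppose $\ell\ge(Ck/\gamma)\ln P$. If $\Lambda^{k-1+\gamma}\le\Gamma\le\Lambda^{k-\gamma}$, the least cost of a norm of eccentricity at most $\Gamma$ is $\Theta(d^{\alpha_k}N_0)$, with constants depending only on $k$ and $\gamma$.*

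*The upper bounds use one evaluation and hold for every typical center. The lower bounds hold even if the center is also known to be the global mode.*

Every $L_p$ norm has eccentricity at most $\sqrt d$, so its cost is at least of order $d^2N_0$. With the $L_\infty$ norm used by Huber and Schott, inequality (4) below gives $\ln p^{-1}\le3d\ell$. For that norm, then, TPA is optimal up to a constant. The best norm saves a further factor of order $d$.

## 3. EXAMPLE: NORMS THAT BEAT THE QUADRATIC COST

Choose integers $0=m_0<m_1<\cdots<m_k=d$, and let $x^{(g)}$ be the block of coordinates $m_{g-1}+1,\ldots,m_g$. With $\rho=8/\tau$, define

$$\|x\|=\sum_{g=1}^k\rho^{-g}|x^{(g)}|_\infty,\qquad M_g=\tau\rho^{-g}.\tag{2}$$

This norm has eccentricity at most $2\sqrt d\,\rho^{k-1}$, and $A(M_0)=\Omega$.

On $A(M_g)$ the first $m_g$ coordinates are within $\tau$ of those of $c$. The walls of $\Omega$ therefore do not constrain them, and replacing them by the coordinates of $c$ changes $\ln L$ by at most $\sqrt d/P^3$. In particular, $A(M_k)$ is a full ball of known volume on which $L$ is almost constant.

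**Theorem 2** *Assume (a) through (c), and let $W=\sum_g m_g/\sqrt{m_{g-1}+1}$. With the norm (2), there is an $(\epsilon,\delta)$ approximation using $O(W^2N_0)$ draws and one evaluation.*

### 3.1. *Integrating out the squeezed coordinates*

Stage $g$ of the algorithm moves the radius from $M_{g-1}$ to $M_g$. Write $m=m_{g-1}$. For now, suppose that the draws in this stage come from the likelihood $L_g$ obtained by setting the first $m$ arguments of $L$ equal to those of $c$. Let

$$X=\sum_{h\ge g}\rho^{-h}|\theta^{(h)}-c^{(h)}|_\infty,$$

and let $\nu$ be the posterior law of $X$ given $\theta_i=c_i$ for all $i\le m$.

Given the other coordinates, the first $m$ coordinates of a point of $A(M)$ range over an $m$ dimensional ball of radius $M-X$. So the measure of $A(M)$ is proportional to

$$F(M)=\int(M-x)_+^m\,\nu(dx),$$

and in a draw from $A(M)$ the law of $X$ is $(M-x)_+^m\nu(dx)/F(M)$. For $M'<M$ it follows that

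$$R(M,M')=\left(\frac{(M'-X)_+}{M-X}\right)^m\in[0,1]\quad\text{has mean}\quad\frac{F(M')}{F(M)}.\tag{3}$$

When $m=0$, read $y_+^0$ as $\mathbf 1(y\ge0)$.

Typicality bounds $F$ from below. The blocks after block $g$ contribute at most $4\rho^{-g-1}=M_g/2$ to $X$. So $X\le3M_g/4$ whenever $|\theta^{(g)}-c^{(g)}|_\infty\le\tau/4$. This event has conditional probability at least $e^{-1}(\tau/2)^{m_g-m}\pi_{m_g}(c)/\pi_m(c)$. Also $\pi_m(c)\le e(2\tau)^{-m}$, by the Lipschitz condition. Therefore

$$F(M_g)/M_g^m\ge e^{-2}\left(\frac{\tau}{2\Lambda}\right)^{m_g}\ge e^{-3m_g\ell}.\tag{4}$$

Since $F(M)\le M^m$ and $\ln\rho\le2\ell$, this gives

$$\ln[F(M_{g-1})/F(M_g)]\le5m_g\ell.\tag{5}$$

The next lemma says that $m$ squeezed coordinates reduce the total variance by a factor of order $m$.

**Lemma 2** *Let $m\ge2$. Along any decreasing schedule ending at $M_g$ whose ratios $F(M')/F(M)$ are all at least $1/3$, the variances of the variables (3) sum to at most $15m_g\ell/m$.*

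*Proof.* The function $\Phi=F^{1/m}$ is the $L^m(\nu)$ norm of $(M-x)_+$. So it is convex, with $\Phi(0)=0$ and $\Phi(M)\le M$ for all $M\ge0$. Hence $\Phi'\le1$ and $\Phi'(M_g)\ge\Phi(M_g)/M_g$.

Consider one step, and put $u=\mathrm ER$. Convexity gives

$$(M-M')\Phi'(M')\le\Phi(M)-\Phi(M')=\Phi(M)(1-u^{1/m}).$$

Differentiating under the integral gives

$$(M-M')\Phi'(M)=\Phi(M)\,\mathrm E\frac{M-M'}{M-X}\ge\Phi(M)(1-\mathrm E[R^{1/m}]).$$

On $(0,1]$ the second derivative of $x^{1/m}$ is at most $-1/(2m)$. So $\mathrm E[R^{1/m}]\le u^{1/m}-\mathrm{Var}(R)/(4m)$. Using $1-u^{1/m}\le(\ln3)/m$ and $\mathrm{Var}(R)\le1/4$,

$$\frac{\Phi'(M)}{\Phi'(M')}\ge1+\frac{\mathrm{Var}(R)}{4\ln3}\ge e^{\mathrm{Var}(R)/5}.$$

Multiplying over the steps bounds the sum of the variances by $5\ln(M_g/\Phi(M_g))$. Now apply (4). □

### 3.2. *The algorithm*

For a large absolute constant $C'$, let $n_g=\lceil C'W\ell\epsilon^{-2}/\sqrt{m_{g-1}+1}\,\rceil$.

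**Algorithm 3.1** Blocked truncation

**Input:** Center $c$, block boundaries $m_1,\ldots,m_k$
**Output:** $Y$ (estimate of $Z$)

```
Y ← 2^(−d) L(c) vol(A(M_k))
for g from 1 to k do
    M ← M_(g−1)
    while M > M_g do
        M' ← max{M_g, median of ‖θ − c‖ over ⌈100 ln d⌉ draws from A(M)}
        Y ← Y / (mean of R(M, M') over n_g fresh draws from A(M))
        M ← M'
    end while
end for
```

A run is abandoned if a sample mean is zero, or if stage $g$ would take more than $14m_g\ell$ steps.

*Proof of Theorem 2.* Since $m_g\ge m_{g-1}+1$, we have $\sum_gm_g\le W^2$. So a run uses $O(W^2\ell^2\epsilon^{-2})$ draws. This is $O(P)$, because $W\le d^2$ and $\ell\le d$.

Replacing $L$ by $L_g$ changes the law of each draw by $O(\sqrt d/P^3)$ in total variation. It changes the product of the ratios being estimated by a factor $1+O(d^{3/2}/P^3)$. The error in the initial value of $Y$ is no larger. All of these are negligible, so we may analyze the run with $L_g$ in stage $g$.

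There are at most $14d^3$ steps. By Hoeffding's inequality, each sample median lies between the $1/3$ and $2/3$ quantiles, except with probability $2d^{-5}$. When all of them do, every ratio is at least $1/3$, and (5) shows that the step limit is not exceeded.

Condition on such a schedule. The variances in stage $g$ sum to $O(m_g\ell/(m_{g-1}+1))$. This follows from Lemma 2 when $m_{g-1}\ge2$, and from the step limit otherwise. The sample means are independent and unbiased, and their relative variances sum to

$$O\left(\sum_g\frac{m_g\ell}{(m_{g-1}+1)n_g}\right)=O(\epsilon^2/C').$$

So their product also has relative variance $O(\epsilon^2/C')$. By Chebyshev's inequality, $Y$ is within a factor $1+\epsilon$ of $Z$ with overall probability at least $3/4$. Take the median of $O(\ln\delta^{-1})$ runs. □

*Proof of the upper bounds in Theorem 1.* The choice $m_g=\min\{2^{g-1},d\}$ gives $W=O(\sqrt d)$, which proves (i).

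For (ii), take $m_g=\lceil d^{\alpha_k(1-2^{-g})}\rceil$ for $1\le g\le k$, discarding repeated values. Every term of $W$ is then at most $2d^{\alpha_k/2}$. The eccentricity is at most $P^{4k}\Lambda^{k-1}\le\Lambda^{k-1+\gamma}$. □

By Lemma 1, assumption (c) can be removed by drawing the center from the posterior.

**Corollary 2.1** *Under (a) and (b), parameter truncation about a posterior draw, with a suitable fixed norm, gives an $(\epsilon,\delta)$ approximation from $O(dN_0)$ draws and one evaluation.*

## 4. EXAMPLE: A LIKELIHOOD THAT HIDES ITS INTEGRAL

For a lower bound, the natural plan is to multiply a flat likelihood by $1+10\epsilon\varphi$. Here $\varphi$ should be $0$ near the center, close to $1$ on most of $\Omega$, and nearly constant on the bulk of each $A(M)$. Draws would barely notice this change, but one evaluation would reveal it. So $\varphi$ will instead control the frequency of sparse spikes, which draws find and evaluations miss.

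Let $r=P^6/\Lambda$ and $b(x)=(1-|x|/r)_+$. Let $\xi$ have density proportional to $b$. For a convex body $A$, let $p_A$ be the density of $\theta+\xi$, where $\theta$ is uniform on $A$ and independent of $\xi$.

**Lemma 3** *Let $c=0$ and $V\ge d^{-4}$. Suppose a measurable $\varphi:\mathbb R^d\to[0,1]$ vanishes on $P^{10}rB$ and satisfies*

$$\int\varphi\,p_\Omega\ge\tfrac12,\qquad \mathrm{Var}_{p_{A(M)}}(\varphi)\le V\quad\text{for all }M.$$

*Then the cost of the norm is at least $\ln(1/(5\delta))/(200\epsilon^2V)$, even if the origin is known to be the global mode.*

*Proof.* Consider an $(\epsilon,\delta)$ approximation using $N$ draws. The claimed bound is below $P$, so assume $N\le P$.

We use one geometric fact. If a symmetric convex body $A$ contains a point of length $w$, then for every $x$ and $s>0$,

$$\mathrm{vol}(A\cap(x+sB))/\mathrm{vol}(A)\le ds/w.\tag{6}$$

Indeed, $A$ has width at least $2w$ in the direction of that point. Taking the two cones over any orthogonal section shows that the marginal density in this direction is at most $d/(2w)$.

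*The likelihoods.* Let $\lambda=P^{-3}/\mathrm{vol}(rB)$, $H=(d+1)P^4$ and $D=\{x:|x|>P^8r\}$. Then $H\int b=P/\lambda$. Under hypothesis $i\in\{0,1\}$, let $\Pi$ be a Poisson point process on $D$ with intensity $\lambda w_i$, where $w_0=1$ and $w_1=1+10\epsilon\varphi\le2$. Set

$$L(\theta)=1+P^6b(\theta)+H\sum_{x\in\Pi}b(\theta-x).\tag{7}$$

The cube has an $(r/d)$-net of size at most $\Lambda^d\le e^{d^2}$. The number of points of $\Pi$ within $r(1+1/d)$ of a net point is Poisson with mean at most $2eP^{-3}$, so it reaches $P$ with probability at most $e^{-2P}$. Hence, except with probability $1/P$, fewer than $P$ spikes overlap anywhere in $\Omega$.

On that event $\ln L$ is $\Lambda$-Lipschitz, the origin is the global mode, and $1\le L\le2P^6$. The last bound gives $\pi_j\ge2^{-j-1}P^{-6}\ge\Lambda^{-j}$, so the origin is typical.

For $A=A(M)$, the average of $L$ over $A$ is

$$Z_A(\Pi)=\beta_A+\frac P\lambda\sum_{x\in\Pi}p_A(x),$$

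where $\beta_A\ge1$ is the average of $1+P^6b$. Write $z_{A,i}$ for its mean under hypothesis $i$. If $x\in D$ and $p_A(x)>0$, then $A$ has a point of length at least $(P^8-1)r$. So (6) gives

$$(P/\lambda)\,p_A(x)\le Hd/(P^8-1)\le P^{-3}\qquad(x\in D).\tag{8}$$

Call $A$ *small* if $A+rB\subset P^{10}rB$, and *large* otherwise. For large $A$, including $\Omega$, (6) gives $\beta_A\le2$ and $\int_Dp_A\ge1-1/P$. Hence $P\le z_{A,0}\le P+2$.

*An approximation gives a test.* We have $Z=Z_\Omega(\Pi)$ and $z_{\Omega,1}-z_{\Omega,0}\ge5\epsilon P$. Thus $z_{\Omega,1}\ge(1+4\epsilon)z_{\Omega,0}$.

By (8), $\mathrm{Var}(Z)\le P^{-3}z_{\Omega,i}$. So $|Z/z_{\Omega,i}-1|\le1/P$ except with probability $1/P$. Comparing the output with $(1+\epsilon)(1+1/P)z_{\Omega,0}$ therefore identifies $i$, with error at most $\delta+2/P$ under each hypothesis.

*A simpler experiment.* A draw from $A$ can be generated by first choosing a *label*. The label is $*$ with probability $\beta_A/Z_A$, and is $x\in\Pi$ with probability $(P/\lambda)p_A(x)/Z_A$. Then $\theta\in A$ is chosen with density proportional to $1+P^6b(\theta)$ or to $b(\theta-x)$, respectively.

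In the *ideal* experiment there is no $\Pi$. Each label comes from the law $Q_{A,i}$, which has mass $\beta_A/z_{A,i}$ at $*$ and density $Pw_ip_A/z_{A,i}$ on $D$. The point $\theta$ is then chosen as before. Evaluations are answered from (7), using only the labels generated so far.

Fix the algorithm's random seed, and include the labels in the transcript. Call a transcript *clean* if its labels in $D$ are distinct, and none is within $r$ of an earlier evaluation point. By (8), an ideal transcript fails to be clean with probability at most $P^2\cdot2\lambda P^{-3}\mathrm{vol}(rB)=2P^{-4}$.

For a clean transcript, let $I$ be its set of labels in $D$. Let $U$ be the union of the balls of radius $r$ about its evaluation points. The real evaluations agree with the ideal ones whenever $\Pi\setminus I$ misses $U$.

The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) computes the expectation of a sum over distinct points of $\Pi$: integrate those points against the intensity, and adjoin them to $\Pi$. Apply it to the sum over possible labels. It shows that, on clean transcripts, the real law dominates the ideal law multiplied by

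$$\mathrm E\left[\mathbf 1(\Pi\cap U=\emptyset)\prod_{\text{draws}}\frac{z_{A,i}}{Z_A(\Pi\cup I)}\right].$$

The event in the indicator has probability at least $\exp(-2P^{-2})$. Conditional on it, (8) shows that each denominator has mean at most $z_{A,i}+P^{-2}\le(1+P^{-2})z_{A,i}$. A product of reciprocals of positive variables is jointly convex. By Jensen's inequality, the display is at least

$$\exp(-2P^{-2})(1+P^{-2})^{-P}\ge1-2/P.$$

So the two experiments differ by at most $3/P$ in total variation. In the ideal experiment, the test has both error probabilities at most $\delta+5/P\le5\delta/4$.

*The information in one draw.* In the ideal experiment, only the laws of the labels depend on $i$. For small $A$ the two laws coincide. For large $A$, put $\varphi(*)=0$, so that $Q_{A,1}$ is proportional to $(1+10\epsilon\varphi)Q_{A,0}$. Bounding relative entropy by chi-square divergence,

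$$\mathrm{KL}(Q_{A,1}\,\|\,Q_{A,0})\le100\epsilon^2\,\mathrm{Var}_{Q_{A,0}}(\varphi)\le100\epsilon^2\,\frac{2+PV}{P}\le200\epsilon^2V.$$

The middle step centers $\varphi$ at its mean under $p_A$.

By the chain rule, the two transcript laws have relative entropy at most $200N\epsilon^2V$. The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Hence $5\delta\ge\exp(-200N\epsilon^2V)$. □

## 5. LOWER BOUNDS FOR AN ARBITRARY NORM

It remains to construct $\varphi$. The idea is to assign to each point the largest density that any truncation gives it. The logarithm of this envelope changes greatly between the center and the bulk of $\Omega$, but it is concentrated under each single truncation.

### 5.1. *The envelope of a family of densities*

Say that a density $f$ on $\mathbb R^n$ has *order* $m\ge1$ if $f^{1/m}$ is concave on its convex support. By Brunn's theorem, the image of the uniform law on a convex body under a linear surjection with $m$ dimensional kernel has order $m$. For a density of order $m$, Fradelizi, Li and Madiman (2020, Corollary 5.4), building on Borell (1973), prove

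$$\mathrm{Var}_f(\ln f)\le\sum_{i=1}^n(1+i/m)^{-2}\le m.\tag{9}$$

Say that a family of densities has order $0$ if its members are uniform on nested sets. Put $\sigma(0)=1$, and $\sigma(m)=m+\sqrt d$ for $m\ge1$.

**Lemma 4** *Let $\mathcal F$ be a family of densities of order $m$. Suppose each member is within $O(d^{-4})$ in total variation of one of $f_1,\ldots,f_J\in\mathcal F$, where $J\le d^{10}$. Let $S$ be a set with*

$$0<\mathrm{vol}(S)\sup f_1\le e^{-2\Delta},\qquad 15\ln d\le\Delta\le d^2.$$

*Then some $\varphi$ with values in $[0,1]$ vanishes on $S$, has $\int\varphi f_1\ge9/10$, and has $\mathrm{Var}_f(\varphi)=O(\sigma(m)/\Delta^2)$ for all $f\in\mathcal F$.*

*Proof.* Let $\psi=\ln\max_jf_j$. The set $\{f_j>e^uf_i\}$ has $f_i$-probability at most $e^{-u}$. So $\psi-\ln f_i\ge0$ satisfies

$$\Pr\nolimits_{f_i}(\psi-\ln f_i>u)\le Je^{-u}\qquad(u\ge0).\tag{10}$$

With (9), this gives $\mathrm{Var}_{f_i}(\psi)=O(m+\ln^2d)=O(\sigma(m))$ when $m\ge1$.

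When $m=0$, the event in (10) is a union of nested sets, each of $f_i$-probability less than $e^{-u}$. The factor $J$ can then be dropped, and $\mathrm{Var}_{f_i}(\psi)=O(1)$.

Let $\psi_0=-\ln(d^4\mathrm{vol}(S))$, and define

$$\varphi=\mathbf 1_{S^c}\min\{1,(\psi_0-\psi)_+/\Delta\}.$$

The minimum is a $(1/\Delta)$-Lipschitz function of $\psi$. The indicator matters only on $S\cap\{\psi<\psi_0\}$, which has $f_i$-probability at most $d^{-4}$. So every $f\in\mathcal F$ has $\mathrm{Var}_f(\varphi)=O(\sigma(m)/\Delta^2+d^{-4})$, and $d^{-4}\le\Delta^{-2}$.

Finally, by (10), with $f_1$-probability at least $9/10$,

$$\psi\le\ln\sup f_1+\ln(10J)\le\psi_0-2\Delta+\ln(10Jd^4)\le\psi_0-\Delta.$$

The set $S$ must also be excluded. Since $d\ge20$, the same display holds with $20J$ in place of $10J$, and then it has probability at least $19/20$. The $f_1$-probability of $S$ is at most $e^{-2\Delta}\le1/20$. So $\varphi=1$ with probability at least $9/10$. □

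Let $K$ be the unit ball of the norm. John's theorem gives a centered ellipsoid $\mathcal E$ with $\mathcal E\subset K\subset\sqrt d\,\mathcal E$. Denote its semiaxes by $a_1\le\cdots\le a_d$.

Put $s=d^{-5}$. Since $A(M)\subset A((1+s)M)\subset(1+s)A(M)$, changing $M$ by a factor of at most $1+s$ moves the uniform law on $A(M)$ by $O(d^{-4})$ in total variation.

### 5.2. *No norm beats linear cost*

*Proof of the lower bound in Theorem 1(i).* Let $\mathcal F=\{p_{A(M)}\}$ and $f_1=p_\Omega$. The vector $\xi$ is the projection of a uniform point in the cone under the graph of $b$. So $p_A$ is a linear image of the uniform law on a convex body in $\mathbb R^{2d+1}$, and it has order $d+1$.

We need a small covering of $\mathcal F$, however eccentric the norm is. At radius $M$, call axis $i$ *short* if $Ma_i<sr/d$, and *long* if $Ma_i>d/s$. The radii at which some axis is neither form $d$ intervals, each of logarithmic length at most $2d$. A geometric grid of ratio $1+s$ covers them with $O(d^7)$ points.

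At any other radius, let $G$ be the span of the long axes, so that the short axes span $G^\perp$. The John inclusions give two implications:

- if $y\in G$ and $|y|\le\sqrt d$, then $\|y\|\le sM$;
- if $z\in G^\perp$ and $\|z\|\le2M$, then $|z|\le sr$.

Let $A'=(\Omega\cap G)+(MK\cap G^\perp)$. If $y+z\in A(M)$, the implications give in turn $\|z\|\le(1+s)M$, $|z|\le sr$ and $y\in(1+s)\Omega$. So $A(M)\subset(1+s)A'$. They also give $A'\subset(1+s)A(M)$. The uniform laws on these two sets therefore differ by $O(ds)$.

The density of $\xi$ has gradient of $L^1$ norm $(d+1)/r$, so shifting $\xi$ by at most $sr$ changes its law by $O(ds)$. Thus $p_{A(M)}$ is within $O(d^{-4})$ of the law of $y+\xi$, with $y$ uniform on $\Omega\cap G$. That law depends only on $G$, for which there are at most $d+1$ possibilities. One radius for each completes the covering.

Take $S=P^{10}rB$. Since $p_\Omega\le2^{-d}$,

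$$\mathrm{vol}(S)\sup p_\Omega\le(P^{16}/\Lambda)^d\le e^{-d\ell/2}.$$

Lemma 4 applies with $\Delta=d\ell/4$, and gives variance $O(1/(d\ell^2))$. By Lemma 3, the cost is at least a constant times $dN_0$. □

### 5.3. *Norms of bounded eccentricity*

In Section 3, a block of $n$ coordinates preceded by $m\le n$ squeezed coordinates cost about $n^2N_0/(m+1)$ draws. The next lemma gives a corresponding lower bound for any $n$ axes of comparable length.

**Lemma 5** *Let $\kappa\in(0,1)$ satisfy $\kappa\ell\ge36\ln P$, and suppose $a_d/a_1\le\Lambda^d$. If $n\ge\max\{m,1\}$ and $a_{m+n}\le\Lambda^{1-\kappa}a_{m+1}$, the cost is at least a constant times $\kappa^2n^2N_0/\sigma(m)$.*

*Proof.* Let $T$ be the orthogonal projection onto the span of axes $m+1,\ldots,d$, and let $M_*=P^{11}r/a_{m+1}$. Let $\mathcal F$ consist of the densities of $T\theta$, for $\theta$ uniform on $A(M)$ and $M\ge M_*$. This family has order $m$. Let $f_1$ correspond to $\Omega$.

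Since $A(M)=\Omega$ for $M\ge\sqrt d/a_1$, the relevant radii have logarithmic range $O(d^2)$. A grid of ratio $1+s$ covers $\mathcal F$ with $O(d^7)$ members.

Take $S=(1+1/d)\,TA(M_*)$. Every $m$ dimensional section of $\Omega$ has volume at most $(2\sqrt d)^m$, so

$$\sup f_1\le2^{-d}(2\sqrt d)^m.$$

Along each of the axes $m+1,\ldots,m+n$, the set $A(M_*)$ has width at most $2\sqrt d\,M_*a_{m+n}$. Its projection onto the last $d-m-n$ axes lies in that of $\Omega$.

A projection of $\Omega$ of codimension $j$ is a zonotope. Its volume is the sum of the volumes of $\binom dj$ parallelepipeds with edges of length at most $2$, and so is at most $d^j2^{d-j}$. Combining these bounds and using $m\le n$,

$$\mathrm{vol}(S)\sup f_1\le e\,d^{3(m+n)/2}(M_*a_{m+n})^n\le(P^{18}\Lambda^{-\kappa})^n\le e^{-\kappa n\ell/2}.$$

Let $\varphi$ come from Lemma 4 with $\Delta=\kappa n\ell/4$. We check that $\varphi\circ T$ satisfies Lemma 3.

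For $M\ge M_*$, the set $A(M)$ contains $P^{11}r\,TB$. Hence

$$S\supset TA(M_*)+P^{10}r\,TB.$$

So $\varphi\circ T$ vanishes on $P^{10}rB$, and on the support of $p_{A(M)}$ whenever $M\le M_*$.

For $M\ge M_*$ and $z\in r\,TB$, we have $A(M)+z\supset(1-P^{-11})A(M)$. So the laws of $T(\theta+\xi)$ and $T\theta$ differ by at most $dP^{-11}\le d^{-4}$. The mean and variance bounds therefore carry over to $p_{A(M)}$, and Lemma 3 applies with $V=O(\sigma(m)/\Delta^2)$. □

*Proof of the lower bound in Theorem 1(ii).* Put $\kappa=\gamma/(2k)$. A norm of eccentricity at most $\Gamma$ has

$$a_d/a_1\le\sqrt d\,\Gamma\le\Lambda^{k(1-\kappa)}\le\Lambda^d.$$

Let $m_0=0$. For $g\ge1$, let $m_g$ count the semiaxes of length at most $a_1\Lambda^{g(1-\kappa)}$. Then $m_k=d$.

Let $N$ be the cost, and let $x$ be $N/N_0$ times a sufficiently large constant depending on $k$ and $\gamma$. Part (i) gives $x\ge d$. For each $g$, either $m_g-m_{g-1}\le m_{g-1}$ or Lemma 5 applies. So

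$$m_g\le2m_{g-1}+\sqrt{x\,\sigma(m_{g-1})}.$$

We claim that $m_g\le4^gx^{1-2^{-g}}$. For $g=1$ the display gives $m_1\le\sqrt x$. For $g\ge2$, let $y=4^{g-1}x^{1-2^{-(g-1)}}$. By induction $y\ge m_{g-1}$, and also $y\ge\sqrt d$. Thus $\sigma(m_{g-1})\le2y$, and

$$m_g\le2y+\sqrt{2xy}\le4^gx^{1-2^{-g}}.$$

Taking $g=k$ yields $x\ge(4^{-k}d)^{\alpha_k}$. □

## 6. COMPARISON TO EARLIER WORK

The quadratic upper bound for parameter truncation is due to Huber and Schott (2011, 2014). The other closely related results concern different kinds of access to the model.

- Annealing brings the number of draws down to nearly linear, both for volumes (Lovász and Vempala, 2006) and for Gibbs distributions (Štefankovič, Vempala and Vigoda, 2009; Huber, 2015; Kolmogorov, 2018). These methods need samplers for reweighted distributions. Theorem 2 uses only the original posterior restricted to the sets (1). The telescoping in Lemma 2 is modeled on the analysis of such cooling schedules.

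- The closest lower bound is that of Guo et al. (2026), which improves on Kolmogorov (2018). They construct Gibbs families needing order $\min\{q\ln h,q^2\}\epsilon^{-2}$ draws, where $q$ bounds the log ratio and $h$ the mean energy. Their algorithm sees only the energy of each draw. Here the user chooses the norm, sees whole draws, and may evaluate the likelihood. The variance bound on relative entropy at the end of Lemma 3 is the same calculation as their Claim 3.1.

- Ge, Lee and Lu (2020) prove a nearly linear lower bound for log-concave normalizing constants. It counts evaluations, and supplies no draws.

- Fixing blocks of parameters in turn goes back to Chib (1995). Softening a hard constraint with extra degrees of freedom is the idea behind the demons of Creutz (1983), which Habeck (2015) brought to nested sampling. In (2), the coordinates already squeezed play that role. The variable (3) gives a Rao-Blackwellized product estimator of the kind Huber and Schott (2011) describe for likelihood truncation.

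- The envelope in Lemma 4 is the maximized likelihood of Shtarkov (1987). A square root recursion like the one producing $\alpha_k$ also sets batch sizes in bandit problems (Perchet et al., 2016).

## 7. SCOPE OF THE BOUNDS

The results count exact draws, and do not address the time needed to produce them. The powers of $P$ have not been optimized. Theorem 1(ii) leaves open the transitions that occur when the eccentricity is close to an integer power of $\Lambda$.

The lower bounds are for a center and a norm fixed in advance, as in (1), because the hard likelihood depends on both. They do not cover a randomly chosen or moving center, or a norm adapted during the run. In particular, Corollary 2.1 is not claimed to be optimal among methods with a random center. The hard likelihoods are also highly multimodal, so further structure such as log-concavity may allow a lower cost.
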